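# Local Solutions to Inverse Problems under Unknown Noise Covariance: The Optimal Oracle Inequality from Repeated Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bauer, Mathé and Pereverzev proved an oracle inequality for estimating a linear functional from indirect observations in colored Gaussian noise. It requires the noise level and a known bound on the variances. We remove both requirements when $n\ge2$ independent data sets are available, and we determine what this costs.

Let the covariance operator be arbitrary and unknown, let $M+1$ regularized linear estimators be given, and add $1/\rho$ times their largest variance to the oracle risk. With $m=n-1$, the best constant in the oracle inequality is then of the order
$$m\,M^{2/m}\Big[\big(1+\rho M^{-2/m}\big)^{2/(m+2)}-1\Big],$$
uniformly in $m,M,\rho\ge1$. It is asymptotically equal to $m[(1+\rho)^{2/(m+2)}-1]$ if $\rho\to\infty$ and $\ln(M+1)=o(m)$. The lower bounds cover all estimators. They need a linear independence condition, which holds for Tikhonov regularization if the functional has at least $M+2$ spectral components.

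Under source conditions of power type, and for functionals of exact power smoothness, we also find the best rate exponent among estimators with error $O(\delta)$ at the zero solution, where $\delta$ is the unknown noise level. Finally, a logarithmic constant is attained for every symmetric noise with finite variance once $n\ge4\ln((M+1)\rho)$.

MSC Classification: 47A52, 65J22, 62G05, 62C20

Keywords: balancing principle, linear functionals, unknown covariance, repeated measurements, price of adaptation

## 1 Introduction

This paper is about the following question.

*How many repeated measurements can replace all prior knowledge of the noise when a linear functional is estimated adaptively, and what is lost if there are fewer?*

Let $A:\mathcal X\to\mathcal Y$ be a compact operator between real Hilbert spaces. We want to recover $L(x)=\langle l,x\rangle$ from
$$y_r=Ax+\sqrt n\,\delta\,\xi_r,\qquad r=1,\dots,n. \tag{1}$$
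The $\xi_r$ are independent centered Gaussian elements, possibly generalized ones, with $\mathbb E\langle f,\xi_r\rangle^2=\|\mathbf Kf\|^2$ for a bounded non-negative operator $\mathbf K$. Both $\delta$ and $\mathbf K$ are unknown. In satellite geodesy, for example, $L(x)$ is a coefficient or a local value of the gravity potential, and the $y_r$ come from splitting a long record.

Put $m=n-1$. An orthogonal transformation of the sample shows that observing (1) is equivalent to observing the mean
$$y^\delta=\frac1n\sum_r y_r=Ax+\delta\xi$$
together with $m$ further independent copies $\delta\xi^{(1)},\dots,\delta\xi^{(m)}$ of its noise.

### 1.1 The data functional strategy and its oracle

Following [And86, BMP05], one estimates $L(x)$ by $L_j=\langle z_j,y^\delta\rangle$, where $z_0,\dots,z_M$, $M\ge1$, are regularized solutions of $A^*z=l$. The standard example is $z_j=(\alpha_jI+AA^*)^{-1}Al$ with $0<\alpha_0<\dots<\alpha_M$, but any deterministic family is allowed here. Let
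$$b_j=\max_{i\le j}|\langle l-A^*z_i,x\rangle|,\qquad \sigma_j=\delta\|\mathbf Kz_j\|,\qquad \bar\sigma=\max_j\sigma_j,\qquad \mathbf e^2=\min_j\,(b_j^2+\sigma_j^2).$$

The main theorem of Bauer, Mathé and Pereverzev [BMP05, Theorem 2.1] assumes a known bound $\sigma_j\le\delta/\Omega(\alpha_j)$, where $\Omega$ is increasing and of power growth. The grid is geometric and starts at $\alpha_0=\Omega^{-1}(\delta)$. A balancing principle with parameter $\kappa$ then has mean squared error at most
$$36p^2\kappa^2\,\mathbf e_\delta^2+c_0\ln[1/\Omega^{-1}(\delta)]\,e^{-\kappa^2/8}. \tag{2}$$
Here $p=\max_j\Omega(\alpha_{j+1})/\Omega(\alpha_j)$. The quantity $\mathbf e_\delta\ge\mathbf e$ is the oracle error formed from a monotone bias bound and from $\delta/\Omega(\alpha_j)$.

We prove an inequality of this kind without $\delta$ and $\Omega$, for the smaller benchmark $\mathbf e$, and we show that the resulting constant is optimal.

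### 1.2 Known and estimated noise

The balancing principle goes back to Lepskiĭ [Lep90]. For known noise the theory of adaptive functional estimation is well developed. A logarithmic loss is unavoidable in general [Lep90, BL96, CL05], and sharp constants are available on smoothness scales [KT01]. Inverse problems are treated in [GP00], and non-asymptotic oracle inequalities in [Gol04, LLP08, SV09].

Less is known when the noise has to be estimated. Model selection with one unknown scalar variance is studied in [BGH09]. Spokoiny and Willrich [SW19] calibrate a Lepskiĭ-type rule by the bootstrap, for independent heteroscedastic errors and a sufficiently smooth signal. The quasi-optimality rule for functionals [KPP18] needs structural conditions on the noise. Repeated data are used in [BP05, Bau10, HJP20] to recover the whole solution. In particular, [HJP20] proves rates in probability as $n\to\infty$, and shows that a rare underestimation of the noise can ruin the mean squared error of the discrepancy principle.

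The closest result is [BMP05, Lemma 5.1]. It allows estimated standard deviations, provided that the ratio of the true to the estimated value has an exponential tail. The sample standard deviation of $L_j$ violates this for every finite $n$, since the ratio exceeds $t$ with probability of order $t^{-m}$. Our lower bounds show that no other method avoids the resulting loss. To our knowledge, the optimal dependence on $n$ has not been determined before.

### 1.3 Outline

- Section 2 gives the algorithm, its oracle inequality (Theorem 2.3) and the optimal constant (Theorem 2.4).
- Section 3 proves the lower bounds.
- Section 4 derives rates under source conditions.
- Section 5 treats symmetric non-Gaussian noise, and Section 6 concludes.

We write $\|X\|_2=(\mathbb EX^2)^{1/2}$. The letters $Z$ and $Z_r$ denote independent standard normal variables.

## 2 The adaptive algorithm

### 2.1 Construction of the estimator

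The sample variances
$$s_j^2=\frac1{n(n-1)}\sum_{r=1}^n\langle z_j,y_r-y^\delta\rangle^2$$
are jointly independent of the errors $\eta_j=L_j-\mathbb EL_j$. Each $s_j$ is distributed as $\sigma_jS$, where $S\ge0$ and $mS^2\sim\chi^2_m$.

Let $\Gamma>1$ be the solution of
$$\ln\Gamma-1+\frac1\Gamma=\frac2m\ln(M+1). \tag{3}$$
Then $\Gamma\le e(M+1)^{2/m}\le4eM^{2/m}$, and $\Gamma\to1$ if $\ln(M+1)/m\to0$. Fix $\kappa\ge1$ and $q>1$, and define the widths $w_j=\kappa\sqrt\Gamma\,s_j$.

1. *Thinning.* Retain the index $0$. For $j=1,\dots,M$ in turn, retain $j$ if $w_j<w_i/q$, where $i$ is the index retained last. Let $J$ be the set of retained indices.
2. *Projection.* Start from the value $L_{\max J}$ and run through $J$ in decreasing order. At the index $j$, replace the current value by the nearest point of $I_j=[L_j-w_j,L_j+w_j]$.

The final value is the estimator $\widehat L_{\kappa,q}$. It is a data-dependent convex combination of the $L_j$.

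The projection step is a variant of the intersection of confidence intervals [GN97]. Successive projections onto confidence regions appear in [Alq08], and for two candidates the step is soft thresholding. The role of the thinning is to keep the number of candidates out of the remainder term.

### 2.2 The oracle inequality

The first lemma is deterministic.

**Lemma 2.1** *Apply the projection step to any non-empty index set $J$ and any widths $w_j\ge0$. Put $D=\max_{j\in J}(|\eta_j|-w_j)_+$. Then the result $T$ satisfies*
$$|T-L(x)|\le b_i+\max\{w_i+|\eta_i|,\,D\}\qquad\text{for all }i\in J.$$

**Proof**
After step $i$ the current value lies in $I_i$, so its error is at most $b_i+|\eta_i|+w_i$. At a later step $j<i$, the new value lies between the old value and the point of $I_j$ nearest to $L(x)$. Its error is therefore at most the larger of the old error and
$$\operatorname{dist}(L(x),I_j)\le b_j+(|\eta_j|-w_j)_+\le b_i+D.\qquad\square$$

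The second lemma controls the worst underestimation of a variance, whatever the correlations are.

**Lemma 2.2** *Let $\bar\sigma>0$ and $U=\min\{s_j/\sigma_j:\sigma_j>0\}$. Then $\mathbb E\,g(\sqrt\Gamma U)\le2\,\mathbb E\,g(S)$ for every continuous non-increasing function $g\ge0$.*

**Proof**
It suffices to show that $\mathbb P(\Gamma U^2\le u)\le2\,\mathbb P(S^2\le u)$ for all $u>0$. For $u\ge1$ this holds because the median of $\chi^2_m$ is below its mean.

Let $f(v)\propto v^{m/2-1}e^{-mv/2}$ be the density of $S^2$. For $v\le1$, equation (3) gives
$$\frac{f(v/\Gamma)}{\Gamma f(v)}=\Gamma^{-m/2}e^{mv(1-1/\Gamma)/2}\le\frac1{M+1}.$$
So for $u\le1$ the union bound yields $\mathbb P(\Gamma U^2\le u)\le(M+1)\,\mathbb P(\Gamma S^2\le u)\le\mathbb P(S^2\le u)$. $\square$

The remainder term will be expressed through
$$G_m(k)=\mathbb E\,e^{-kS^2/2}=(1+k/m)^{-m/2}.$$
The derivative of $-\ln G_m$ with respect to $\ln k$ is $km/(2(k+m))$, which increases with $k$. Hence
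$$G_m(\lambda k)\le\lambda^{-d^2/2}G_m(k)\quad\text{for }\lambda\ge1,\qquad\text{where }d^2=\frac{km}{k+m}. \tag{4}$$
We also use
$$\mathbb E(|Z|-u)_+^2=\sqrt{2/\pi}\int_0^\infty v^2e^{-(u+v)^2/2}\,dv\le e^{-u^2/2},\qquad u\ge0. \tag{5}$$

**Theorem 2.3** *In model (1) with $n\ge2$, for all $x$, $\delta$, $\mathbf K$ and all $\kappa\ge1$, $q>1$,*
$$\|\widehat L_{\kappa,q}-L(x)\|_2\le\min_{0\le i\le M}\Big\{b_i+q\sqrt\Gamma\,(\kappa+2\kappa^{3/4})\,\sigma_i\Big\}+c_q\,\bar\sigma\sqrt{G_m(\kappa^2)},$$
*where $c_q^2=4/(1-q^{-1/2})$.*

**Proof**
If $\bar\sigma=0$, the estimator is $L_0$ and the claim is clear. Otherwise put $t=\kappa\sqrt\Gamma U$, so that $w_j\ge t\sigma_j$ for all $j$. Let $\mathcal S$ be the $\sigma$-field generated by the $s_j$. The set $J$ is $\mathcal S$-measurable, and given $\mathcal S$ we still have $\eta_j\sim N(0,\sigma_j^2)$.

*The excess $D$.* By (5),
$$\mathbb E[D^2\mid\mathcal S]\le\sum_{j\in J,\ \sigma_j>0}\sigma_j^2\,e^{-w_j^2/(2\sigma_j^2)}.$$
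A term with $w_j\le t\bar\sigma$ is at most $(w_j/t)^2e^{-t^2/2}$. Any other term is at most $\bar\sigma^2e^{-w_j^2/(2\bar\sigma^2)}$. Consecutive retained widths differ by a factor larger than $q$, so
$$\mathbb E[D^2\mid\mathcal S]\le\bar\sigma^2\Big(\frac{e^{-t^2/2}}{1-q^{-2}}+\sum_{j\ge0}e^{-q^{2j}t^2/2}\Big).$$
Now apply Lemma 2.2 and then (4), in which $d^2\ge1/2$ because $\kappa\ge1$. This gives
$$\mathbb ED^2\le2\bar\sigma^2G_m(\kappa^2)\Big(\frac1{1-q^{-2}}+\frac1{1-q^{-1/2}}\Big)\le c_q^2\,\bar\sigma^2G_m(\kappa^2).$$

*The main term.* Fix $i$ and let $i'$ be the largest retained index not exceeding $i$. Then $b_{i'}\le b_i$ and $w_{i'}\le qw_i$. Put $V=\min\{|\eta_{i'}|,w_{i'}\}$. Since $|\eta_{i'}|\le V+D$, Lemma 2.1 gives
$$|\widehat L_{\kappa,q}-L(x)|\le b_i+qw_i+V+D.$$
We have $\|w_i\|_2=\kappa\sqrt\Gamma\sigma_i$, so it remains to bound $V$. First,
$$\mathbb E[V^2\mid\mathcal S]\le\min\{\sigma_{i'}^2,w_{i'}^2\}\le q^2w_i^2\min\{1,t^{-2}\}.$$
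Markov's inequality gives $\mathbb P(S\le u)\le\sqrt e\,G_m(u^{-2})\le\sqrt e\,G_1(u^{-2})\le\sqrt e\,u$. By Lemma 2.2,
$$\mathbb E\min\{1,t^{-4}\}\le2\int_0^1\mathbb P\big(S\le v^{-1/4}/\kappa\big)\,dv\le\frac{8\sqrt e}{3\kappa}.$$
Also $\mathbb Ew_i^4\le3\kappa^4\Gamma^2\sigma_i^4$. As $8\sqrt e<16$, the Cauchy–Schwarz inequality yields $\|V\|_2\le2q\sqrt\Gamma\kappa^{3/4}\sigma_i$. Minkowski's inequality finishes the proof. $\square$

**Remark 2.1** *The setting of (2), with one data set and known bounds, corresponds to $m=\infty$. Use the bounds $\delta/\Omega(\alpha_j)$ in place of both $s_j$ and $\sigma_j$, and put $\Gamma=S=U=1$ and $G_\infty(k)=e^{-k/2}$. The proof is unchanged. For $\kappa\ge2$, the estimator $\widehat L_{\kappa/2,2}$ then has mean squared error at most*
$$19\kappa^2\mathbf e_\delta^2+28e^{-\kappa^2/8}.$$
*This is a bound of the form (2) without $p$, without the logarithm, and without a growth condition on $\Omega$.*

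### 2.3 Optimality of the algorithm

For $\rho\ge1$, let $C^*$ be the infimum of all $C$ for which some estimator $\widehat L$, based on the full data (1), satisfies
$$\mathbb E|\widehat L-L(x)|^2\le C\,\big(\mathbf e^2+\bar\sigma^2/\rho\big)\qquad\text{for all }x,\ \delta,\ \mathbf K. \tag{6}$$
In the setting of (2) one has $\bar\sigma\le1$, so the choice $\rho=\delta^{-2}$ makes the added term at most $\delta^2$.

For the lower bounds we assume that
$$l,\ A^*z_0,\ \dots,\ A^*z_M\quad\text{are linearly independent.} \tag{7}$$
For Tikhonov regularization, (7) holds whenever $l$ has non-zero components in at least $M+2$ eigenspaces of $A^*A$. Indeed, a non-trivial combination of the functions $1$ and $\lambda/(\alpha_j+\lambda)$ has at most $M+1$ zeros.

Define
$$F_m(\rho)=m\big[(1+\rho)^{2/(m+2)}-1\big],\qquad \Pi=M^{2/m}F_m\big(\rho M^{-2/m}\big).$$

**Theorem 2.4** *Consider model (1) and assume (7).*

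*(a) There are absolute constants $c_1,c_2>0$ such that $c_1\Pi\le C^*\le c_2\Pi$ for all $m\ge1$, $M\ge1$ and $\rho\ge1$.*

*(b) If $\rho\to\infty$ and $\ln(M+1)/m\to0$, then $C^*/F_m(\rho)\to1$.*

*The upper bounds do not need (7).*

**Proof of the upper bounds**
The function $F_m$ is increasing and concave with $F_m(0)=0$. It satisfies
$$\tfrac23\ln(1+\rho)\le F_m(\rho)\le2\rho,\qquad G_m(F_m(\rho))=\frac{1+F_m(\rho)/m}{1+\rho}\qquad(\rho>0). \tag{8}$$

(a) Put $\rho'=\rho M^{-2/m}$. If $\rho'\le1$, use $L_0$. Its risk is $b_0^2+\sigma_0^2\le\mathbf e^2+\bar\sigma^2$, so (6) holds with $C=\rho$. By (8), $\rho\le3\Pi$ in this case.

If $\rho'>1$, take $q=2$ and $\kappa^2=\max\{1,F_m(\rho')\}\le3F_m(\rho')$. By (8), $G_m(\kappa^2)\le2\kappa^2/\rho'$. Theorem 2.3 bounds the risk by
$$74\kappa^2\Gamma\,\mathbf e^2+56\kappa^2M^{2/m}\bar\sigma^2/\rho.$$
Since $\Gamma\le4eM^{2/m}$, this proves the claim.

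(b) Take $\kappa^2=F_m(\rho)$ and fix $q>1$. Then $\kappa\to\infty$, $m\to\infty$ and $\Gamma\to1$. By (8), $\rho G_m(\kappa^2)\le1+\kappa^2/m=o(\kappa^2)$. Theorem 2.3 and the Cauchy–Schwarz inequality give (6) with $C=(q^2+o(1))\kappa^2$. Now let $q\downarrow1$. $\square$

The lower bounds are proved in Section 3. The following consequence answers the opening question. It applies in particular to the moderately ill-posed regime of [BMP05], where $M\asymp\ln(1/\delta)$ and we take $\rho=\delta^{-2}$.

**Corollary 2.5** *Assume (7), and let $\rho\to\infty$ with $\ln(M+1)=o(\ln\rho)$.*

- *$C^*=O(\ln\rho)$ if and only if $\liminf n/\ln\rho>0$.*
- *If $n/\ln\rho\to\lambda\in(0,\infty)$, then $C^*\sim\lambda(e^{2/\lambda}-1)\ln\rho$. If $n/\ln\rho\to\infty$, then $C^*\sim2\ln\rho$.*
- *For fixed $n$ we have $C^*\asymp(M\rho)^{2/(n+1)}$.*

**Proof**
Concavity and monotonicity give $F_m(\rho)\le\Pi\le M^{2/m}F_m(\rho)$. Moreover
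$$F_m(\rho)=m\Big[\exp\Big(\frac{2\ln(1+\rho)}{m+2}\Big)-1\Big].$$
The first two claims follow from this and from parts (a) and (b) of Theorem 2.4, respectively. For fixed $m$ we have $\rho M^{-2/m}\to\infty$, and so $\Pi\asymp(M\rho)^{2/(m+2)}$. $\square$

The value $2\ln\rho$ is the classical constant for thresholding with known variance [DJ94]. With two data sets, the option proposed in [BMP05, Section 5.1.3], the best constant is of order $(M\rho)^{2/3}$.

## 3 Bounding the oracle constant from below

As in [Lep90, BL96], we show that a small risk at $x=0$ forces a large risk elsewhere. Here the alternatives also have a different covariance. We use the elementary inequality
$$P(\mathcal A)\ge\lambda^{-1}\big[Q(\mathcal A)-Q(dQ/dP>\lambda)\big], \tag{9}$$
valid for $Q\ll P$, every event $\mathcal A$ and every $\lambda>0$.

The instances used for Theorem 2.4 have $\bar\sigma\le1$, and we use (6) only with $1/\rho$ in place of $\bar\sigma^2/\rho$. So the bounds persist if $\bar\sigma\le1$ is known in advance.

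By (7) there is $h\in\mathcal X$ with
$$\langle l,h\rangle=1,\qquad\langle z_j,Ah\rangle=1\ \ (j<M),\qquad\langle z_M,Ah\rangle=0.$$
For $x=\theta h$ we have $L(x)=\theta$, $b_j=0$ for $j<M$, and $b_M=|\theta|$.

### 3.1 Noise of rank one

Let $x=\theta h$ and $\delta\xi=\sigma Z\,Ah$. The data are then equivalent to independent variables $X_0\sim N(\theta,\sigma^2)$ and $X_1,\dots,X_m\sim N(0,\sigma^2)$. Denote their law by $P_{\theta,\sigma}$.

**Lemma 3.1** *Given $k,v>0$, put*
$$a=1+k/m,\qquad d=\sqrt{k/a},\qquad u=\max\{d,4\},\qquad\theta_0=uv,\qquad\sigma^2=v^2/a,$$
*so that $\sigma^2\le\theta_0^2/k$. Let $Q$ be the mixture of $P_{\theta,\sigma}$ over $\theta\sim N(\theta_0,v^2-\sigma^2)$. If $Q(\mathcal A)\ge p_0>0$, then*
$$P_{0,v}(\mathcal A)\ge\frac{p_0}2\,G_m(k)\exp\big(-8-u\sqrt{3/p_0}\big).$$
*In particular, $Q(\mathcal A)\ge1/2$ implies $P_{0,v}(\mathcal A)\ge c_3G_m(2k)$ with an absolute constant $c_3>0$.*

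**Proof**
Under $Q$, the variable $X_0\sim N(\theta_0,v^2)$ is independent of the others. Hence $\ln(dQ/dP_{0,v})$ is distributed under $Q$ as
$$\frac{u^2}2+uZ+\frac m2\ln a-\frac12\Big(1-\frac1a\Big)\chi^2_m,$$
with $Z$ and $\chi^2_m$ independent. Since $m(1-1/a)=d^2$, the mean equals
$$(u^2-d^2)/2-\ln G_m(k)\le8-\ln G_m(k).$$
The variance is at most $u^2+d^2/2\le3u^2/2$. By Chebyshev's inequality, the mean is exceeded by more than $u\sqrt{3/p_0}$ with probability at most $p_0/2$. Now apply (9).

For the last claim, use $u\le d+4$ and the bound $G_m(k)\ge2^{d^2/2}G_m(2k)$ from (4). $\square$

**Proof of the lower bound in Theorem 2.4(b)**
Fix $0<\varepsilon<1/4$. Apply Lemma 3.1 with $v=1$ and $k=(1-\varepsilon)F_m(\rho)$. Since $k,m\to\infty$, we have $d\to\infty$, and eventually $\theta_0=u=d$. Also $a\le(1+\rho)^{2/3}$, so $1/\rho=o(\sigma^2)$.

Suppose that along a subsequence (6) holds with $C\le(1-3\varepsilon)^2k$. Under $P_{\theta,\sigma}$ we have $\mathbf e\le\sigma$. The risk is therefore at most $(1-3\varepsilon)^2\theta_0^2(1+o(1))$, uniformly in $\theta$. For $\mathcal A=\{\widehat L\ge\varepsilon\theta_0\}$, Markov's inequality gives
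$$Q(\mathcal A^c)\le\mathbb P\big(\theta<(1-\varepsilon)\theta_0\big)+\frac{(1-3\varepsilon)^2}{(1-2\varepsilon)^2}(1+o(1)).$$
The first term is at most $(\varepsilon u)^{-2}\to0$. So eventually $Q(\mathcal A)\ge p_0$ for some $p_0=p_0(\varepsilon)>0$.

Under $P_{0,1}$ we have $\mathbf e=0$, and thus $C/\rho\ge\varepsilon^2u^2P_{0,1}(\mathcal A)$. By (4) and (8),
$$G_m(k)\ge e^{\varepsilon u^2/2}\,G_m(F_m(\rho))\ge e^{\varepsilon u^2/2}\frac a{2\rho}.$$
Since $u^2a=k$, Lemma 3.1 yields
$$\frac Ck\ge\frac{\varepsilon^2p_0}4\exp\Big(\frac{\varepsilon u^2}2-8-u\sqrt{3/p_0}\Big)\to\infty,$$
a contradiction. Hence $\liminf C^*/F_m(\rho)\ge(1-3\varepsilon)^2(1-\varepsilon)$, and we let $\varepsilon\downarrow0$. $\square$

### 3.2 One accurate estimator at an unknown position

To obtain the dependence on $M$, we hide one accurate estimator among $M-1$ noisy ones. Its small sample variance may then be mistaken for chance. The likelihood ratio is split into the true index and the others, as in the soft covering argument of information theory [Wyn75, HV93].

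**Proof of the lower bound in Theorem 2.4(a)**
Let $\widehat L$ satisfy (6). By (8), $\Pi\le2\rho$, so we may assume $C\le\rho$. Put
$$t=e^6CM^{-2/m},\qquad a=\max\{1,\ e^{-6}M^{2/m},\ C/m\},\qquad u=\sqrt{200\max\{1,C/a\}},$$
$$v^2=\tfrac12,\qquad\sigma^2=v^2/a,\qquad\tau^2=v^2-\sigma^2,\qquad\theta_0=uv.$$

*Step 1: the instances.* By (7) there are $f_0,\dots,f_{M-1}\in\mathcal Y$ with $\langle z_i,f_j\rangle=\mathbf 1_{\{i=j\}}$ for $0\le i\le M$. Let $g_{rj}$, $0\le r\le m$, $0\le j<M$, be independent standard normal variables. We take the observations $y^\delta,\delta\xi^{(1)},\dots,\delta\xi^{(m)}$ to be
$$X_r\,Ah+\tau\sum_{j<M}g_{rj}f_j,\qquad r=0,\dots,m,$$
with one of the following laws.

- Under $P$, $X_r=vZ_r$. This is model (1) with $x=0$, $\sigma_M=0$, and $\sigma_j^2=v^2+\tau^2\le1$ for $j<M$. Thus $\mathbf e=0$.
- Under $P^{\theta,i}$, where $i<M$, $X_r=\theta\mathbf 1_{\{r=0\}}-\tau g_{ri}+\sigma Z_r$. This is model (1) with $x=\theta h$, $\sigma_i=\sigma$ and $\bar\sigma^2\le\sigma^2+2\tau^2\le1$. Thus $\mathbf e\le\sigma$.

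Let $Q$ be the mixture of $P^{\theta,i}$ with $i$ uniform and, independently, $\theta\sim N(\theta_0,\tau^2)$. We regard $P$ and $Q$ as laws of the array $(X_r,g_{rj})$, of which the data are a function.

*Step 2: the likelihood ratio.* Let $\phi_v$ be the $N(0,v^2)$ density, and put
$$\ell_j=\prod_{r=1}^m\frac{\phi_\sigma(X_r+\tau g_{rj})}{\phi_v(X_r)}.$$
Then
$$\frac{dQ}{dP}=\frac1M\sum_{j<M}\frac{\phi_v(X_0-\theta_0+\tau g_{0j})}{\phi_v(X_0)}\,\ell_j\le e^{X_0^2/(2v^2)}\,\frac1M\sum_{j<M}\ell_j.$$
Under $Q$, conditionally on $i$, three estimates hold.

- $X_0$ has mean $\theta_0$ and variance at most $2v^2$. Except with probability $2/25$, therefore, $X_0^2/(2v^2)\le(u+5)^2/2\le u^2$.
- For $j\ne i$, integrating out the $g_{rj}$ gives $\mathbb E\ell_j=1$. So $M^{-1}\sum_{j\ne i}\ell_j\le8$ except with probability $1/8$.
- We have $\ln\ell_i=\frac m2\ln a+\sum_{r=1}^m\frac12(X_r^2/v^2-Z_r^2)$. Here $X_r/v$ and $Z_r$ are jointly Gaussian and each is standard normal. So the summands are independent and centered, with variance at most $1$. Thus $\ell_i\le a^{m/2}e^{3\sqrt m}$ except with probability $1/9$.

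The exceptional probabilities sum to less than $1/3$. Outside these events,
$$\frac1M\sum_j\ell_j\le8+(e^6aM^{-2/m})^{m/2}.$$
If $a=1$, all $\ell_j$ equal $1$. Otherwise $e^6aM^{-2/m}=\max\{1,t/m\}$. In both cases,
$$Q\Big(\frac{dQ}{dP}>9e^{u^2}\max\{1,t/m\}^{m/2}\Big)\le\frac13. \tag{10}$$

*Step 3: comparing risks.* By (6) and $C\le\rho$,
$$\mathbb E_Q(\widehat L-\theta_0)^2\le2C(\sigma^2+1/\rho)+2\tau^2\le C/a+3.$$
So $\mathcal A=\{\widehat L\ge\theta_0/2\}$ satisfies $Q(\mathcal A^c)\le8(C/a+3)/u^2<1/6$. Under $P$, inequality (6) gives $C/\rho\ge\theta_0^2P(\mathcal A)/4\ge25P(\mathcal A)$. With (9) and (10) we obtain
$$\rho\le C\,e^{u^2}\max\{1,t/m\}^{m/2}. \tag{11}$$

*Step 4: solving for $C$.* By the choice of $a$ we have $C/a\le\min\{m,t\}$, so $u^2\le200+200\min\{m,t\}$. For all $y\ge0$,
$$e^{400\min\{1,y\}}\max\{1,y\}\le1+e^{400}y.$$
Put $T=e^{400}t$ and $\rho'=\rho M^{-2/m}$. Then (11) implies $\rho'\le T(1+T/m)^{m/2}$, and therefore
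$$1+\rho'\le(1+T)(1+T/m)^{m/2}\le(1+7T/m)^{m/2+1}.$$
For $T\le m$, the last inequality follows from $1+T\le(1+T/m)^m$ and from $(1+y)^3\le1+7y$ on $[0,1]$. For $T\ge m$, it follows from $1+T\le m(1+T/m)$ and $m\le2^{m/2+1}$.

Hence $F_m(\rho')\le7T$, that is, $\Pi\le7e^{406}C$. $\square$

**Remark 3.1** *In Section 3.1 the $\sigma_j$ are non-increasing in $j$. So Theorem 2.4(b) remains true if $\mathbf e$ is formed from the least non-increasing majorant of the $\sigma_j$, in the spirit of (2). The construction in Section 3.2 uses variances that are not monotone.*

## 4 Error analysis under source conditions

We now show that the loss also occurs in the smoothness and covariance classes of [BMP05, Section 3]. Let $A$ be injective with $\|A\|\le1$. Let $E_j$ be the spectral projection of $A^*A$ for the interval $(2^{-j-1},2^{-j}]$, $j\ge0$.

### 4.1 An estimator without tuning parameters

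Consider the truncated singular value decompositions
$$z^{(j)}=\sum_{i<j}A(A^*A)^{-1}E_il,\qquad j\ge1.$$
Regularization now decreases with $j$, so we put $b^{(j)}=\sup_{i\ge j}|\langle l-A^*z^{(i)},x\rangle|$. Let
$$\Psi_m(t)=m(t^{2/m}-1),\qquad t_j=(j+1)^2\big(1+\|z^{(j)}\|^2\big),\qquad\kappa_j=\sqrt{\Psi_m(t_j)}.$$
Run the projection step through $j=1,2,\dots$ without thinning. As width take $\kappa_j$ times the sample standard error of $\langle z^{(j)},y^\delta\rangle$. Let $\widetilde L$ be the lower limit of the successive values.

**Proposition 4.1** *In model (1) with $n\ge2$, for all $x$, $\delta$ and $\mathbf K$,*
$$\|\widetilde L-L(x)\|_2\le\inf_{j\ge1}\Big\{b^{(j)}+(1+\kappa_j)\,\delta\|\mathbf Kz^{(j)}\|\Big\}+\delta\|\mathbf K\|.$$

**Proof**
Let $D$ be the supremum over all indices of the excesses in Lemma 2.1. By (5) and $G_m(\kappa_j^2)=1/t_j$,
$$\mathbb ED^2\le\sum_{j\ge1}\delta^2\|\mathbf Kz^{(j)}\|^2/t_j\le\delta^2\|\mathbf K\|^2.$$
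The bound of Lemma 2.1 at the index $j$ holds for every later value, hence also for $\widetilde L$. Now take $\|\cdot\|_2$. $\square$

**Remark 4.1** *Suppose that $\|\mathbf K\|\le1$ and $b^{(j)}=O(j^{-\mu})$, as in a severely ill-posed problem. We always have $\|z^{(j)}\|^2\le2^j\|l\|^2$ and $\kappa_j\le t_j$. The choice $2^{-j}\asymp\sqrt\delta$ then gives the error $O(\ln^{-\mu}(1/\delta))$. In this case two data sets suffice, and no factor $\ln\ln(1/\delta)$ appears.*

### 4.2 Bounding the error from above and below

Let $\mu>0$, $0<\nu<1/2$ and $0\le\beta<1/2-\nu$. Assume that
$$\|E_jl\|\le R_12^{-j\nu},\qquad j\ge0. \tag{12}$$
This holds if $l=(A^*A)^\nu f$ with $\|f\|\le R_1$.

Let $\mathcal R_\delta(\widehat L)$ be the supremum of $\|\widehat L-L(x)\|_2$ over all $x=(A^*A)^\mu f$ with $\|f\|\le R$, and over all $\mathbf K$ with $\|\mathbf Kz\|\le\|(AA^*)^\beta z\|$ for every $z$. For known parameters, [BMP05, (18)] gives the minimax rate $\delta^{(2\mu+2\nu)/(2\mu-2\beta+1)}$.

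Put
$$\omega=\mu+\nu,\qquad\gamma_0=\tfrac12-\nu,\qquad\gamma=\gamma_0-\beta.$$
For $\zeta>0$, let $\alpha(\zeta)$ be the unique solution in $(0,1)$ of
$$\alpha^{\omega+\gamma}=\delta\sqrt{\Psi_m(\alpha^{-2\zeta})}.$$

**Theorem 4.2** *Assume (12). The following hold for $\delta\le\delta_0$, with positive constants $\delta_0,c,C$ that do not depend on $m$.*

*(a) $\mathcal R_\delta(\widetilde L)\le C\,(\ln1/\delta)^{2/m}\,\alpha(\gamma_0)^\omega$.*

*(b) Assume also that $\|E_jl\|\ge R_02^{-j\nu}$ for some $R_0>0$ and all large $j$. Let $B>0$ and $\vartheta\le1$, with $\zeta=\vartheta(\mu+\frac12)-\omega>0$. Suppose that an estimator $\widehat L$, which does not use the noise level, satisfies $\|\widehat L\|_2\le B\delta'^{\,\vartheta}$ at $x=0$, for all noise levels $\delta'\le1$ and all $\|\mathbf K\|\le1$. Then $\mathcal R_\delta(\widehat L)\ge c\,\alpha(\zeta)^\omega$.*

**Proof**
We have $2\ln t\le\Psi_m(t)\le t^2$ for $t\ge1$. Moreover
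$$\Psi_m(Nt)\le2N^{2/m}\Psi_m(t)\qquad\text{for }1\le N\le t, \tag{13}$$
because $y'y-1=y'(y-1)+(y'-1)\le2y'(y-1)$ for $1\le y'\le y$. The bound $\Psi_m(t)\le t^2$ gives $\alpha(\zeta)\le\delta^{1/(\omega+\gamma+2\zeta)}$. So $\alpha(\zeta)\to0$ as $\delta\to0$, uniformly in $m$.

(a) Summing geometric series in (12), we find
$$b^{(j)}\le C2^{-j\omega},\qquad\|z^{(j)}\|\le C2^{j\gamma_0},\qquad\|\mathbf Kz^{(j)}\|\le C2^{j\gamma}.$$
Write $\alpha=\alpha(\gamma_0)$ and choose $j$ with $\alpha\le2^{-j}<2\alpha$. For small $\delta$ we have $\Psi_m(\alpha^{-2\gamma_0})\ge1$. Hence $\delta\le\alpha^{\omega+\gamma}$ and $j\le C\ln(1/\delta)$. Since $t_j\le C(j+1)^2\alpha^{-2\gamma_0}$, inequality (13) gives
$$1+\kappa_j\le C(\ln1/\delta)^{2/m}\sqrt{\Psi_m(\alpha^{-2\gamma_0})}.$$
Insert these bounds in Proposition 4.1, noting that $\|\mathbf K\|\le1$.

(b) For $\alpha=2^{-j}$ with $j$ large, put $h=E_jl/\|E_jl\|^2$. Then $\langle l,h\rangle=1$ and $\|h\|\le\alpha^{-\nu}/R_0$. Spectral calculus gives
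$$\|(A^*A)^{-\mu}h\|\le C\alpha^{-\omega},\qquad\|Ah\|\le C\alpha^{\gamma_0},\qquad|\langle z,Ah\rangle|\le C\alpha^\gamma\|(AA^*)^\beta z\|.$$
Consider $x=\theta h$ with noise $\sigma Z\,Ah$. The data again have the law $P_{\theta,\sigma}$ of Section 3.1. For some $c_4>0$, this instance is admissible in $\mathcal R_\delta$ whenever
$$|\theta|\le c_4\alpha^\omega,\qquad\sigma\le c_4\delta\alpha^{-\gamma}. \tag{14}$$

Let $N\ge1$ be a constant to be fixed below. Take for $\alpha$ the largest number $2^{-j}$ not exceeding $N^{-1/(\omega+\gamma)}\alpha(\zeta)$. Then
$$N\alpha^{\omega+\gamma}\le\delta\sqrt{\Psi_m(\alpha^{-2\zeta})}.$$
Let $\delta$ be so small that $\alpha^{-2\zeta}>N^2$. Apply Lemma 3.1 with $2k=\Psi_m(\alpha^{-2\zeta}/N)$, and with $v$ chosen so that $\theta_0=c_4\alpha^\omega/2$. By (13), $\Psi_m(\alpha^{-2\zeta})\le4N^2k$. Therefore
$$\sigma\le\theta_0/\sqrt k\le c_4\delta\alpha^{-\gamma},$$
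and (14) holds for all $\theta\in[\theta_0/2,3\theta_0/2]$.

The law $P_{0,v}$ corresponds to $x=0$, $\|\mathbf K\|=1$ and the noise level $\delta'=v\|Ah\|\le C\alpha^{\mu+1/2}$. So the hypothesis bounds the mean squared error there by $C_1\alpha^{2\omega+2\zeta}$, with $C_1$ independent of $N$ and $m$.

If $Q(\widehat L\ge\theta_0/4)\ge1/2$, then Lemma 3.1 bounds the same error from below by
$$c_3\,\theta_0^2\,G_m(2k)/16=c_3c_4^2\,N\alpha^{2\omega+2\zeta}/64.$$
Fix $N$ so large that this is impossible. Then $Q(\widehat L<\theta_0/4)>1/2$.

The prior gives the set $|\theta-\theta_0|>\theta_0/2$ probability at most $4/u^2\le1/4$. So $P_{\theta,\sigma}(\widehat L<\theta_0/4)\ge1/4$ for some $\theta\in[\theta_0/2,3\theta_0/2]$. Hence $\mathcal R_\delta(\widehat L)\ge\theta_0/8\ge c\,\alpha(\zeta)^\omega$. $\square$

By Proposition 4.1 with $j=1$, the estimator $\widetilde L$ meets the hypothesis of (b) with $\vartheta=1$, and then $\zeta=\gamma_0$. Among such estimators, (a) and (b) agree up to the factor $(\ln1/\delta)^{2/m}$. This factor is bounded once $n\gtrsim\ln\ln(1/\delta)$.

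**Example**
Let $\|E_jl\|\asymp2^{-j\nu}$ for large $j$, and consider estimators with error $O(\delta)$ at $x=0$. For fixed $n$, the best rate is, up to a logarithmic factor,
$$\delta^{\frac{2\mu+2\nu}{2\mu-2\beta+1+2(1-2\nu)/(n-1)}}.$$
For $n\gtrsim\ln(1/\delta)$ it is exactly of the order
$$\big(\delta\sqrt{\ln1/\delta}\big)^{\frac{2\mu+2\nu}{2\mu-2\beta+1}},$$
and this order is unattainable if $n=o(\ln1/\delta)$.

The requirement at $x=0$ can be weakened considerably. The condition $\zeta>0$ only says that $\vartheta>(2\mu+2\nu)/(2\mu+1)$, and the right-hand side increases with $\mu$. So for fixed $n$ and $\beta=0$, no estimator that does not use $\delta$ attains the known-parameter rate for two different values of $\mu$.

## 5 Symmetric noise

With logarithmically many data sets, Gaussianity is not needed either, and the data sets may have different covariances. The proof uses Efron's conditioning argument for Student's statistic [Efr69].

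**Proposition 5.1** *Let $y_r=Ax+\varepsilon_r$, $r=1,\dots,n$, with $n\ge2$ and independent $\varepsilon_r$. Suppose that each $\langle z_j,\varepsilon_r\rangle$ is symmetric with finite variance, and put $\sigma_j^2=\operatorname{Var}L_j$. Let $0<\kappa\le\sqrt n$. Let $T$ be the result of the projection step on all indices, with $w_j=\kappa s_j$. Then*
$$\|T-L(x)\|_2\le\min_j\{b_j+(1+\kappa)\sigma_j\}+\bar\sigma\sqrt{(M+1)(\kappa^2+4)}\;e^{-\kappa^2/8}.$$

**Proof**
Fix $j$ and put $V^2=n^{-2}\sum_r\langle z_j,\varepsilon_r\rangle^2$. Then $\mathbb EV^2=\sigma_j^2$ and $(n-1)s_j^2=nV^2-\eta_j^2$. In particular $\mathbb Es_j^2=\sigma_j^2$. Since $\kappa^2\le n$, the inequality $|\eta_j|>\kappa s_j$ implies $\eta_j^2>\kappa^2V^2/2$.

Conditionally on the absolute values $|\langle z_j,\varepsilon_r\rangle|$, the variable $\eta_j$ is a sum with independent symmetric signs. Hoeffding's inequality bounds the conditional probability of $\eta_j^2>uV^2$ by $2e^{-u/2}$. Integrating this tail gives
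$$\mathbb E(|\eta_j|-w_j)_+^2\le\mathbb E\big[\eta_j^2;\ \eta_j^2>\kappa^2V^2/2\big]\le(\kappa^2+4)e^{-\kappa^2/4}\sigma_j^2.$$
Sum over $j$ and apply Lemma 2.1. $\square$

If $n\ge4\ln((M+1)\rho)$, we may take $\kappa^2=4\ln((M+1)\rho)$. Then (6) holds for all such noise laws with $C=O(\ln((M+1)\rho))$. Under (7), and if $\ln(M+1)=O(\ln\rho)$, Theorem 2.4 and (8) show that this order is optimal already for Gaussian noise.

## 6 Conclusion

Repeated data can replace the noise level and the variance bound in the oracle inequality of [BMP05]. Under Gaussian noise and condition (7), we have found the best constant up to absolute factors for every $n\ge2$. We have found it asymptotically exactly when $\rho\to\infty$ and $\ln(M+1)=o(n)$. In the moderately ill-posed regime, a number of data sets of order $\ln(1/\delta)$ is necessary and sufficient to keep the usual logarithmic price of adaptation.

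The numerical constant in the lower bound of Theorem 2.4(a) is very crude. Two questions remain open. One is whether the factor $(\ln1/\delta)^{2/m}$ in Theorem 4.2(a) is needed. The other is the exact dependence on $M$, for $n$ small compared with $\ln M$, when the oracle is formed from a monotone majorant of the variances.
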